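# Efficient Estimation of the Principal Component by Norm Based Neural Network Algorithms in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— The infinity norm learning rule stores an estimate of the largest eigenvalue in the size of its weight vector. We determine how accurate this estimate can be made. After time averaging and a scalar drift correction, it is asymptotically efficient: with $T$ samples it is within $o_p(T^{-1/2})$ of the estimator that knows the principal direction. The same run estimates every linear functional of that direction efficiently. This needs one pass, memory linear in the dimension $n$, a relative spectral gap, bounded kurtosis and $n\log T=o(T)$. Batch PCA loses efficiency already at $n\asymp\sqrt T$. We also find the exact limit for estimators with unrestricted resources. Efficient estimation of the largest eigenvalue is possible if and only if the stable rank of the correlation matrix is $o(T)$, however large its effective rank may be.**

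***Index Terms*— Principal component analysis; Eigenvalue; Hebbian learning; Asymptotic efficiency; Heavy tails.**

## I. Introduction

Principal component analysis (PCA) of a signal has two outputs, the dominant direction and the power along it. In adaptive applications both must be learned from samples that are seen only once. Let $x_t\in\mathbb R^n$ be independent and identically distributed, with correlation matrix $R=E(xx^\top)$, eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $S_1,\dots,S_n$.

A linear neuron with output $y_t=w_t^\top x_t$ can learn $S_1$ by the **OJA rule** [1],
$$w_{t+1}=w_t+\eta\,[x_ty_t-y_t^2w_t].\tag{1}$$
The eigenvalue is then read from the squared output. The **norm rule** is
$$w_{t+1}=w_t+\eta\,[x_ty_t-\|w_t\|w_t],\tag{2}$$
where $\|\cdot\|$ is a norm, and the eigenvalue is read from $\|w_t\|$.

Liu, Xing and Nan [2] proposed (2) with the infinity norm, following earlier work on the 1-norm. They analyzed the averaged differential equation. In a planar experiment with some large samples, they found the norm readout steadier than the output readout. They left the remaining eigenvalue error as a problem for further study. We ask whether this error can be brought down to the statistical limit, and up to what dimension.

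Throughout, $\kappa\ge3$ and $g\in(0,1)$ are fixed, and we assume only that
$$E(u^\top x)^4\le\kappa\,(u^\top Ru)^2\quad\text{for all }u,\qquad \lambda_2\le(1-g)\lambda_1.\tag{3}$$
The coordinates may be dependent, and higher moments need not exist. The *effective rank* and the *stable rank* are
$$r_1=\operatorname{tr}R/\lambda_1,\qquad r_2=\operatorname{tr}R^2/\lambda_1^2,\qquad 1\le r_2\le r_1\le n.$$

To describe the statistical limit, put $\hat R=T^{-1}\sum_{t=0}^{T-1}x_tx_t^\top$, $P=S_1S_1^\top$ and $D=\sum_{i\ge2}(\lambda_1-\lambda_i)^{-1}S_iS_i^\top$. Define the *oracles*
$$\lambda^\circ=S_1^\top\hat RS_1,\qquad S^\circ=S_1+D\hat RS_1,\qquad P^\circ=P+D\hat RP+P\hat RD.\tag{4}$$
They are unbiased, and their errors are the sample averages of the classical efficient influence functions. For Gaussian data the variances of $\lambda^\circ$ and $u^\top S^\circ$ are the information bounds $2\lambda_1^2/T$ and $\lambda_1u^\top DRDu/T$.

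We call an estimator of $\lambda_1$ **efficient** if it differs from $\lambda^\circ$ by $o_p(\lambda_1T^{-1/2})$. An estimator of $u^\top S_1$ or $u^\top Pv$, for deterministic unit vectors $u,v$, is efficient if it differs from the corresponding oracle by $o_p(T^{-1/2})$. The distribution, the dimension, the norm and the vectors $u,v$ may all vary with $T$, so these statements are uniform.

For the normalized OJA iteration, Jain et al. [3] obtained angular error bounds matching the standard bounds for batch PCA. Distributional approximation and inference are studied in [4], [5], [6], and iterate averaging in [7]. Matching batch PCA is not enough for our purpose, because its eigenvalue has a relative bias of order $r_1/T$ (Section IV).

The closest result is due to Koltchinskii, Löffler and Nickl [8]. They estimate linear functionals of an eigenvector efficiently, for any simple eigenvalue, when $r_1=o(T)$. Their method works offline and their theorem assumes Gaussian data. Offline eigenvalue corrections for spiked models include [9], [10]. Under fourth moments, Chang and Kuchibhotla [11] debias smooth functionals offline, reaching $n\log^2T=o(T)$ for precision matrices and regression.

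Our results are threefold.

1) The unmodified rule (2) yields efficient estimators of $\lambda_1$ and $u^\top S_1$ in one pass (Theorem 4). For the infinity norm and the 1-norm, $n\log T=o(T)$ suffices. For the Euclidean norm, $(r_2+\sqrt{r_1})\log T=o(T)$ suffices, which allows $r_1\gg T$.

2) If $S_1$ has a coordinate bounded away from zero, the plain time average of $\|w_t\|_\infty$ is already efficient (Theorem 5).

3) Averaging Hebbian products over all orders of the samples gives efficient estimators of $\lambda_1$ and $u^\top Pv$ whenever $r_2=o(T)$ (Theorem 7). For the eigenvalue this threshold is exact, and the optimal distance to the oracle has order $\lambda_1\sqrt{r_2}/T$ (Theorem 8).

Several ingredients are borrowed. Treating Hebbian learning as a matrix product and bounding its second moments follows [3], [12]. Iterate averaging is due to Polyak and Juditsky [13]. Normalizing by the inner product of two separate estimates appears in [8] and the earlier work cited there. Estimating powers of $R$ from distinct samples follows Kong and Valiant [14], and is related to the self-avoiding walk method [15].

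## II. Convergence Analysis

Write $|\cdot|$ for the Euclidean norm and $|u|_R^2=u^\top Ru$. Let
$$\Gamma=\max_{|u|=1}\|u\|\Big/\min_{|u|=1}\|u\|.$$
Thus $\Gamma=\sqrt n$ for the infinity norm and the 1-norm, and $\Gamma=1$ for the Euclidean norm. We use a constant learning rate such that
$$\frac{\eta\lambda_1T}{\log T}\to\infty,\qquad \eta\lambda_1\max\{T^{2/3},\,r_2,\,\Gamma\sqrt{r_1}\}\to0.\tag{5}$$
Such a rate exists whenever $(r_2+\Gamma\sqrt{r_1})\log T=o(T)$. Choose an integer $m=o(T)$ with $\eta\lambda_1m/\log T\to\infty$.

**Initialization.** Use $m$ preliminary samples and independent standard normal numbers $\gamma_i$ to form $G=m^{-1/2}\sum_{i=1}^m\gamma_ix_{-i}$. Let $w_0$ be a positive multiple of $G$ with $\lambda_1/T\le\|w_0\|\le\lambda_1$. These choices need only the order of magnitude of $\lambda_1$.

**Readout.** Run (2) and store $a=w_m$. Take $T$ even, and put $J_1=[3m,T/2)$ and $J_2=[T/2+m,T)$. Write $\langle\cdot\rangle_J$ for the average over the integers $t\in J$. Define
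$$\hat\lambda=\Big\langle\|w_t\|+\frac{a^\top(w_{t+1}-w_t)}{\eta\,a^\top w_t}\Big\rangle_{J_1\cup J_2},\tag{6}$$
$$\bar w_j=\Big\langle\frac{w_t}{a^\top w_t}\Big\rangle_{J_j},\qquad \hat S=\frac{\bar w_1+\bar w_2}{2\sqrt{\bar w_1^\top\bar w_2}}.\tag{7}$$
The algorithm stores four vectors and uses $O(n)$ operations per sample. Adding or deleting $o(T)$ samples changes the oracles by $o_p(T^{-1/2})$, so the preliminary and discarded samples cost nothing to first order.

We make some reductions. Rescaling $x$, $w$ and $\eta$, we assume $\lambda_1=1$. Multiplying the norm by a constant and dividing $w$ by the same constant, we assume $|u|\le\|u\|\le\Gamma|u|$. Orient $S_1$ so that $c_0=S_1^\top w_0>0$, and put $v_0=w_0/c_0$.

Given the preliminary samples, $S_1^\top G$ is normal, with variance tending to one in probability. Also $E|G|_R^2=r_2$ and $E|G|^2=r_1$. Hence
$$|v_0|_R^2\le Mr_2,\qquad |v_0|^2\le Mr_1$$
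with probability arbitrarily close to one, if the constant $M$ is large. We condition on such a $w_0$. Constants $C$ may depend on $\kappa,g,M$, and $T$ is taken large. By (5), $r_2\le T$, $r_1\le T^2$ and $\eta^2T\to0$. For every $c>0$, $e^{-c\eta m}$ decays faster than any power of $T$.

The feedback in (2) acts as a random change of learning rate. To see this, define
$$\omega_t=\frac1{1+\eta-\min\{\eta\|w_t\|,1/2\}}\in[1/2,2],\qquad\beta_t=\eta\omega_t,$$
$$v_{t+1}=v_t+\beta_t(x_tx_t^\top-I)v_t,\qquad c_{t+1}=c_t(1+\eta-\eta\|w_t\|).$$
Substitution shows that $w_t=c_tv_t$ as long as $\eta\|w_s\|\le1/2$ for all $s<t$.

Let $Q=I-P$, $A=I-R$ and $\Xi_t=x_tx_t^\top-R$. Write $v_t=z_tS_1+e_t$ with $e_t\perp S_1$. Then $z_0=1$ and
$$z_{t+1}=z_t+\beta_tS_1^\top\Xi_tv_t,\qquad e_{t+1}=(I-\beta_tA)e_t+\beta_tQ\Xi_tv_t.\tag{8}$$
On $S_1^\perp$ the spectrum of $A$ lies in $[g,1]$, and $DA=Q$. For fixed vectors $u,v$, (3) gives
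$$E(u^\top\Xi v)^2\le\kappa|u|_R^2|v|_R^2,\qquad E|\Xi v|_R^2\le\kappa r_2|v|_R^2,\qquad E|\Xi v|^2\le\kappa r_1|v|_R^2.\tag{9}$$
The first bound is the Cauchy–Schwarz inequality. The other two follow from it by summing over the eigenvectors.

Let $\mathcal F_t$ be the information before $x_t$ arrives, and $E_t$ the corresponding conditional expectation. We use two standard consequences of optional stopping.

- **(M1)** Suppose $X_t\ge0$ and $E_tX_{t+1}\le X_t+\delta_t$ with $\delta_t\ge0$. Put $V=EX_0+\sum E\delta_t$. Then $\Pr(\max X_t>L)\le V/L$, and therefore $E\max\sqrt{X_t}\le2\sqrt V$.
- **(M2)** A sum of martingale differences whose conditional variances add up to $o_p(T)$ is $o_p(\sqrt T)$.

**Theorem 1:** Under (3) and (5),
$$\max_{t\le T}|z_t-1|=o_p(1),\qquad \max_{m\le t\le T}E|v_t-S_1|_R^2\to0,\qquad \max_{t\le T}|v_t|=O_p(\sqrt{r_1}).$$
Moreover, $E|e_t|^2\le Cr_1$ for $t\le T$, and $E(z_t-z_m)^2\le C\eta^2T$ for $m\le t\le T$.

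*Proof:* Put $p_t=E|e_t|_R^2$ and $Z=Ez_T^2$. These are finite by (9). Since $z_t$ is a martingale, $Ez_t^2\le Z$. By (8), (9) and $\eta r_2\to0$,
$$p_{t+1}\le(1-g\eta/2)p_t+4\kappa\eta^2r_2(Z+p_t)\le(1-g\eta/4)p_t+4\kappa\eta^2r_2Z.$$
Thus $p_t\le Mr_2e^{-g\eta t/4}+C\eta r_2Z$. It follows that
$$Z-1=E(z_T-1)^2\le4\kappa\eta^2\sum_{t<T}(Z+p_t)\le C\eta r_2+C\eta^2TZ.$$
Hence $Z\to1$ and $\eta^2\sum_{t<T}E|v_t|_R^2\to0$. Doob's inequality gives the first assertion, and the bound on $p_t$ gives the second. Summing the variances of the increments of $z_t$ from time $m$ gives the bound on $z_t-z_m$. Finally,
$$E_t|e_{t+1}|^2\le|e_t|^2+4\kappa\eta^2r_1|v_t|_R^2.$$
Summation and (M1) give the two Euclidean bounds. ■

**Theorem 2:** With probability tending to one,
$$\eta\|w_t\|\le1/2,\qquad w_t=c_tv_t,\qquad T^{-2}\le c_t\le3\qquad(0\le t\le T),$$
and
$$\sum_{t<T}(\omega_t-1)^2\le6\eta T.\tag{10}$$

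*Proof:* By Theorem 1 and (5), we may work on the event that $z_t\ge1/2$ and $\|v_t\|\le1/(6\eta)$ for all $t\le T$. On this event $6\eta/T\le c_0\le1$.

Suppose that $w_t=c_tv_t$ and $0<c_t\le3$. Then
$$c_t/2\le\|w_t\|\le c_t/(6\eta)\le1/(2\eta).$$
Therefore $w_{t+1}=c_{t+1}v_{t+1}$ and
$$c_t/2\le c_{t+1}\le c_t(1+\eta-\eta c_t/2)\le3.$$
This closes the induction. If $c_t\le6\eta$, then $\|w_t\|\le1$ and $c_{t+1}\ge c_t$. So $c_t\ge\min\{c_0,3\eta\}\ge T^{-2}$ for all $t$, and $c_0/c_T\le T$.

Since $\log(c_{t+1}/c_t)\le\eta-\eta\|w_t\|$, we obtain
$$\sum_{t<T}\|w_t\|\le T+\eta^{-1}\log T\le2T.$$
Now (10) follows from $|\omega_t-1|\le\min\{1,2\eta(1+\|w_t\|)\}$. ■

The next theorem controls $e_t$ along one direction, with constants free of the dimension. The direction may depend on the past.

**Theorem 3:** Let $s\ge m$ be deterministic, and let $u$ be $\mathcal F_s$-measurable with $|u|_R\le1$ and $|u|\le T^2$. Then
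$$\max_{s+m\le t\le T}E(u^\top e_t)^2\le C\eta,\qquad \max_{s+m\le t\le T}|u^\top e_t|=o_p(1).\tag{11}$$
For every deterministic interval $J\subset[s+m,T)$ of length at least $T/3$,
$$\langle u^\top e_t\rangle_J=\langle u^\top D\Xi_tS_1\rangle_J+o_p(T^{-1/2}).\tag{12}$$

*Proof:* Solving (8) does not give a martingale sum, because each noise term is multiplied by factors containing later values of $\beta_t$. A contour integral restores the martingale structure.

Let $\mathcal C$ be the boundary of the rectangle $g/2\le\operatorname{Re}\zeta\le2$, $|\operatorname{Im}\zeta|\le1$. For $\zeta\in\mathcal C$, the matrix $K_\zeta=(\zeta I-A)^{-1}Q$ commutes with $R$ and has operator norm at most $2/g$. Define the adapted complex vectors
$$Y_s(\zeta)=0,\qquad Y_{t+1}(\zeta)=(1-\beta_t\zeta)Y_t(\zeta)+\beta_tK_\zeta\Xi_tv_t.$$
Cauchy's formula, applied on each sample path, gives
$$e_t=\prod_{l=s}^{t-1}(I-\beta_lA)\,e_s+\frac1{2\pi i}\oint_{\mathcal C}Y_t(\zeta)\,d\zeta.\tag{13}$$
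For all $t\ge s+m$ the first term has length at most $e^{-g\eta m/2}|e_s|$. By Theorem 1, this is smaller in $L^2$ than any power of $1/T$.

On $\mathcal C$ we have $|1-\beta_t\zeta|^2\le1-g\eta/4$. So (9) yields
$$E_t|u^\top Y_{t+1}|^2\le(1-g\eta/4)|u^\top Y_t|^2+C\eta^2|v_t|_R^2.$$
Theorem 1 gives $E|u^\top Y_t|^2\le C\eta$, and (M1) gives $E\max_t|u^\top Y_t|\le C\eta\sqrt T\to0$. Integration over $\mathcal C$ proves (11).

Write $J=[t_0,t_1)$. Multiplying the second equation of (8) by $\eta^{-1}u^\top D$ and summing, we get
$$\sum_Ju^\top e_t=\sum_J(1-\omega_t)u^\top e_t+\frac{u^\top D(e_{t_0}-e_{t_1})}{\eta}+\sum_J\omega_tu^\top D\Xi_tv_t.$$
The first term is $O_p(\eta T)$ by (10) and (11). The second is $O_p(\eta^{-1/2})$ by (11) applied to $gDu$. Both are $o_p(\sqrt T)$. The third differs from $\sum_Ju^\top D\Xi_tS_1$ by a martingale whose conditional variances add up to at most
$$C\sum_J|\omega_tv_t-S_1|_R^2=o_p(T),\tag{14}$$
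by Theorem 1 and (10). Now (M2) proves (12). ■

We will also apply Theorem 3 to vectors that satisfy its size conditions only with probability tending to one. Such a vector is replaced by zero on the exceptional event, which belongs to $\mathcal F_s$.

**Theorem 4:** Assume (3) and (5), with any norm in (2). The readouts (6) and (7) are defined with probability tending to one. In the original units,
$$\hat\lambda=\lambda^\circ+o_p(\lambda_1T^{-1/2}),\qquad u^\top\hat S=u^\top S^\circ+o_p(T^{-1/2})$$
for every deterministic sequence of unit vectors $u$.

*Proof:* We keep $\lambda_1=1$. With probability tending to one, $a$ is a positive multiple of $S_1+b$, where $b=e_m/z_m$. Theorem 1 gives $|b|_R=o_p(1)$ and $|b|=O_p(T)$. Put
$$\ell_t=(S_1+b)^\top v_t=z_t+b^\top e_t.$$
For any $u$ and $J$ as in Theorem 3, Theorems 1 and 3 give
$$\max_{2m\le t\le T}|\ell_t-1|=o_p(1),\qquad \langle(\ell_t-z_m)^2\rangle_J=O_p(\eta^2T).$$
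By the Cauchy–Schwarz inequality and (11), replacing $\ell_t$ by $z_m$ in $\langle u^\top e_t/\ell_t\rangle_J$ causes an error $O_p(\eta^{3/2}T^{1/2})$. This is $o_p(T^{-1/2})$ by (5). Hence
$$\langle u^\top e_t/\ell_t\rangle_J=\langle u^\top D\Xi_tS_1\rangle_J+o_p(T^{-1/2}).\tag{15}$$
Given $\mathcal F_s$, the leading term is centered and has variance at most $C|u|_R^2/T$. In particular,
$$|u|_R=o_p(1)\quad\Longrightarrow\quad\langle u^\top e_t/\ell_t\rangle_J=o_p(T^{-1/2}).\tag{16}$$

Consider the eigenvalue. By (2), the quantity averaged in (6) equals
$$\frac{a^\top x_tx_t^\top w_t}{a^\top w_t}=1-\frac{(Ab)^\top e_t}{\ell_t}+\frac{(S_1+b)^\top\Xi_tv_t}{\ell_t}.\tag{17}$$
The middle term averages to $o_p(T^{-1/2})$ by (16). In the last term we may replace $\ell_t$ by $\max\{\ell_t,1/2\}$. Its difference from $S_1^\top\Xi_tS_1$ is then a martingale difference with conditional variance at most
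$$C\big(|b|_R^2|v_t|_R^2+|v_t-S_1|_R^2+(\ell_t-1)^2\big).$$
These variances add up to $o_p(T)$. By (M2),
$$\hat\lambda=1+\langle S_1^\top\Xi_tS_1\rangle_{J_1\cup J_2}+o_p(T^{-1/2})=\lambda^\circ+o_p(T^{-1/2}).$$

For the eigenvector, put $\bar e_j=\langle e_t/\ell_t\rangle_{J_j}$. Up to a common positive factor, which cancels in (7),
$$\bar w_j=(1-b^\top\bar e_j)S_1+\bar e_j.$$
By (16), $b^\top\bar e_j=o_p(T^{-1/2})$. The vector $\bar e_1$ is $\mathcal F_{T/2}$-measurable, and Theorem 1 gives $|\bar e_1|_R=o_p(1)$ and $|\bar e_1|=O_p(T)$. So (16), with $s=T/2$, gives $\bar e_1^\top\bar e_2=o_p(T^{-1/2})$. Therefore
$$\bar w_1^\top\bar w_2=1+o_p(T^{-1/2}).$$
Applying (15) to the deterministic vector $u$ on both windows, we conclude that
$$u^\top\hat S=u^\top S_1+\tfrac12\sum_{j=1}^2\langle u^\top D\Xi_tS_1\rangle_{J_j}+o_p(T^{-1/2}).$$
Since $DRS_1=0$, this is $u^\top S^\circ+o_p(T^{-1/2})$. ■

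Identity (17) shows why the usual bias is absent. A Rayleigh quotient contains the nonnegative term $e_t^\top Ae_t$, which cannot average out. Its counterpart in (17) is linear in $e_t$.

The infinity norm is itself piecewise linear, so it can make the drift correction unnecessary.

**Theorem 5:** Use the infinity norm in (2). Assume (3), (5) and $\liminf\|S_1\|_\infty>0$. Then, in the original units,
$$\langle\|w_t\|_\infty\rangle_{[3m,T)}=\lambda^\circ+o_p(\lambda_1T^{-1/2}).$$

*Proof:* We first show that $\max_{2m\le t\le T}\|e_t\|_\infty=o_p(1)$. Use (13) with $s=m$. By (3),
$$E\|K_\zeta x\|_4^4\le\kappa\sum_i(K_\zeta RK_\zeta^*)_{ii}^2\le Cr_2.$$
Hence $E\|K_\zeta\Xi v\|_4^2\le C\sqrt{r_2}\,|v|_R^2$. The 2-smoothness of $\ell_4$ states that $E\|y+X\|_4^2\le\|y\|_4^2+CE\|X\|_4^2$ for centered $X$, with an absolute constant $C$ [16]. Thus
$$E_t\|Y_{t+1}\|_4^2\le\|Y_t\|_4^2+C\eta^2\sqrt{r_2}\,|v_t|_R^2.$$
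Since $\eta^2T\sqrt{r_2}=\eta^{3/2}T\sqrt{\eta r_2}\to0$, (M1) proves the claim.

Let $\mu=\|S_1\|_\infty$ and $N_t=\|v_t\|_\infty/\mu$. Constants may now depend on the lower bound for $\mu$. Work on the event of Theorem 2, intersected with the event that $1/2\le z_t\le2$ and $\|e_t\|_\infty\le\mu/8$ for $2m\le t\le T$. For these $t$, the maximum defining $N_t$ is attained in
$$\mathcal I=\{i:|(S_1)_i|\ge\mu/2\},$$
a set of size at most $4/\mu^2$. Consequently $N_t\ge3/8$ and
$$|N_t-z_t|\le\rho_t:=\mu^{-1}\sum_{i\in\mathcal I}|(e_t)_i|.$$
By (11), $E\rho_t^2\le C\eta$.

Put $h_t=1/(c_t\|S_1\|)\le T^2$. The recursion for $c_t$ becomes
$$\|w_t\|=N_t/h_t,\qquad h_{t+1}=h_t+\beta_t(N_t-h_t).\tag{18}$$
In particular $h_t\ge1/4$ for $t\ge3m$. The difference $d_t=h_t-z_t$ satisfies
$$d_{t+1}=(1-\beta_t)d_t+\beta_t(N_t-z_t)-\beta_tS_1^\top\Xi_tv_t.$$
Solve this linear equation from time $2m$. The initial value is negligible for $t\ge3m$. The first input contributes at most $2\eta\sum_{l=2m}^{t-1}(1-\eta/2)^{t-1-l}\rho_l$, whose second moment is at most $C\eta$. The second input also contributes second moment at most $C\eta$, by the recursion used for $u^\top Y_t$. So, on our event and for $t\ge3m$, both $|d_t|$ and $|N_t-h_t|$ are bounded by variables with second moment at most $C\eta$.

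Let $J=[3m,T)$. Together with (10) and Theorem 1, these bounds give $\langle(1/h_t-\omega_t/z_m)^2\rangle_J=O_p(\eta^2T)$. By (18) and the Cauchy–Schwarz inequality,
$$\langle\|w_t\|-1\rangle_J=z_m^{-1}\langle\omega_t(N_t-h_t)\rangle_J+O_p(\eta^{3/2}T^{1/2}).$$
The last average telescopes:
$$\langle\omega_t(N_t-h_t)\rangle_J=\frac{d_T-d_{3m}}{\eta|J|}+\langle\omega_tS_1^\top\Xi_tv_t\rangle_J.$$
The first term is $O_p(\eta^{-1/2}/T)=o_p(T^{-1/2})$. By (14) and (M2), the second is $\lambda^\circ-1+o_p(T^{-1/2})$. ■

## III. Optimality Analysis

We now remove all limits on memory and computation. Let $\hat R_k$ be the average of
$$x_{i_1}x_{i_1}^\top x_{i_2}x_{i_2}^\top\cdots x_{i_k}x_{i_k}^\top$$
over ordered $k$-tuples of distinct indices in $[0,T)$. This symmetric matrix is unbiased for $R^k$. It arises from Hebbian learning, since the average of $\prod_t(I+\eta x_tx_t^\top)$ over all orders of the samples is $\sum_k\binom Tk\eta^k\hat R_k$.

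The variance of a term of degree $j$ is a sum over $j!$ relative orders. The next theorem shows that, under fourth moments alone, this sum costs only a factor $C^j$. This is what removes the logarithm in (5).

**Theorem 6:** Let $\xi_1,\dots,\xi_T$ be i.i.d., with $E\xi\xi^\top=I$ and $E(u^\top\xi)^4\le\kappa|u|^4$. Put $W_i=\xi_i\xi_i^\top-I$. For $2\le j\le T/2$ and complex matrices $H_1,\dots,H_j$, let $U$ be the average of
$$h(i_1,\dots,i_j)=\operatorname{tr}(H_1W_{i_1}\cdots H_jW_{i_j})$$
over ordered tuples of distinct indices. Then
$$\|U\|_{L^2}\le\Big(\frac C{\sqrt T}\Big)^j\prod_{l=1}^j\nu_j(H_l),\qquad \nu_j(H)=\|H\|_F+j^{10}\|H\|_{\rm op},\tag{19}$$
where $C$ depends only on $\kappa$.

*Proof:* By homogeneity, assume $\nu_j(H_l)=1$ for all $l$. Terms with different index sets are orthogonal, so
$$E|U|^2\le(2/T)^j\sum_\sigma|E_\sigma|,\qquad E_\sigma=E\big[h(1,\dots,j)\overline{h(\sigma1,\dots,\sigma j)}\big],$$
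where $\sigma$ runs over the permutations of $\{1,\dots,j\}$.

The two traces define two cycles on these $j$ vertices. Their union is a 4-regular multigraph. Call a vertex *irregular* if its sets of neighbors in the two cycles differ, and let $q$ be the number of irregular vertices. If $j\le3$, then $q=0$. The second cycle is determined by the irregular vertices and their neighbors in it. So at most $2j\binom jqj^{2q}$ permutations have a given value of $q$, and it suffices to prove
$$|E_\sigma|\le C^jj^{-2q}.\tag{20}$$

With $\xi'$ an independent copy of $\xi$,
$$E(W\otimes W)=E(\xi\xi^\top\otimes\xi\xi^\top)-E(\xi\xi^\top\otimes\xi'\xi'^\top).$$
Expanding at each vertex writes $E_\sigma$ as a signed sum of $2^j$ expectations. In each of them, a vertex carries one vector for each cycle, and these two vectors are either equal or independent. The integrand is a product of edge factors $\zeta^\top H\zeta'$, where $\zeta,\zeta'$ belong to the endpoints. An edge factor has $L^2$ norm $\|H\|_F\le1$.

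Choose greedily a set $V$ of at least $q/5$ pairwise nonadjacent irregular vertices, and integrate these out. At $v\in V$, the four incident edge factors combine into one factor $\phi_v(\zeta_1,\dots,\zeta_4)$, where the $\zeta_l$ belong to the neighbors of $v$. Denote the four edge matrices, suitably transposed or conjugated, by $H'_l$. Then $\phi_v$ is multilinear in the vectors $H'_l\zeta_l$, and this multilinear form has norm at most $\kappa$ by Hölder's inequality.

We will use the following consequence of the moment assumption, obtained by diagonalization:
$$E(\xi^\top B\xi)^2\le\kappa(\operatorname{tr}B)^2\qquad\text{for positive semidefinite }B.\tag{21}$$
Since $v$ is irregular, some neighbor is joined to it by exactly one edge. Label that edge 1, so that $\zeta_1$ is independent of $(\zeta_2,\zeta_3,\zeta_4)$. At most two of the latter three vectors belong to the same vertex. Integrating $\zeta_1$ first and then using (21), we get
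$$E|\phi_v|^2\le\kappa^2\|H'_1\|_{\rm op}^2\,E\prod_{l=2}^4|H'_l\zeta_l|^2\le\kappa^3j^{-20}.\tag{22}$$

The factors $f$ that remain are the $\phi_v$ and the untouched edge factors. We claim that
$$E\prod_f|f|\le\kappa^j\prod_f\|f\|_{L^2}.\tag{23}$$
Integrate the remaining vertices one at a time. At each stage, represent $f$ by its $L^2$ norm over the vertices already integrated. The four edges at the next vertex are distributed among these factors.

A factor holding exactly one of these edges is the square root of a positive semidefinite quadratic form in one vector of that vertex. By (21), its $L^4$ norm over that vertex is at most $\kappa^{1/4}$ times its $L^2$ norm. Apply Hölder's inequality with exponent 4 for such factors, and exponent 2 for factors holding two or more edges. The reciprocals of the exponents add up to at most one. This completes the stage at a cost of at most $\kappa$, and proves (23).

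By (22) and (23), each of the $2^j$ expectations has absolute value at most $C^jj^{-10|V|}\le C^jj^{-2q}$. This proves (20). ■

**Theorem 7:** Assume (3) and $r_2=o(T)$. Put $k=\lceil\log^2T\rceil$ and
$$\check\lambda=|\operatorname{tr}\hat R_k|^{1/k},\qquad \check P=\frac{\hat R_k}{\operatorname{tr}\hat R_k},\qquad \epsilon_T=\frac{\sqrt{r_2}+\log^2T}{T}.$$
For deterministic unit vectors $u,v$,
$$\check\lambda-\lambda^\circ=O_p(\lambda_1\epsilon_T),\qquad u^\top(\check P-P^\circ)v=O_p(\epsilon_T).$$
In particular both estimators are efficient, with no condition on $n$ or $r_1$.

*Proof:* Take $\lambda_1=1$. Substituting $xx^\top=R+\Xi$ gives $\hat R_k=R^k+\sum_{j=1}^kU_j$. Here $U_j$ is the average, over ordered distinct indices, of
$$\sum_{p_0+\dots+p_j=k-j}R^{p_0}\Xi_{i_1}R^{p_1}\cdots\Xi_{i_j}R^{p_j},$$
with nonnegative integers $p_l$. On the range of $R$ put $\xi=R^{-1/2}x$, so that $\Xi=R^{1/2}WR^{1/2}$.

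For $j\ge2$, Theorem 6 applies to each term of $\operatorname{tr}(BU_j)$. Its matrices are the closing matrix $R^{p_j+1/2}BR^{p_0+1/2}$ and the inner matrices $R^{p_l+1}$, $1\le l<j$. The inner matrices satisfy
$$\nu_j(R^{p+1})\le2j^{10}+\sqrt{r_2}(1-g)^p,\qquad \sum_{p<k}\nu_j(R^{p+1})\le CL_j,\tag{24}$$
where $L_j=\sqrt{r_2}+kj^{10}$. Since $L_j\le j^{10}L_1$ and $L_j\le L_k=o(\sqrt T)$,
$$\sum_{j=2}^k\Big(\frac C{\sqrt T}\Big)^jj^{11}L_j^{\,j-1}=O(L_1/T)=O(\epsilon_T).\tag{25}$$
We consider three choices of $B$.

*Case 1: $B=vu^\top$, with unit vectors $u,v$ and $u\perp S_1$.* The closing matrix has $\nu_j\le2j^{10}(1-g)^{p_0}$. Sum over $p_0,\dots,p_{j-1}$, which determine $p_j$. By (19), (24) and (25), $\sum_{j\ge2}u^\top U_jv=O_p(\epsilon_T)$.

*Case 2: $B=P$.* The same argument applies, except that the sum over $p_0$ costs a factor $k$. Thus $\sum_{j\ge2}S_1^\top U_jS_1=O_p(k\epsilon_T)$.

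*Case 3: $B=Q$.* The closing matrix is $QR^{p+1}$ with $p=p_0+p_j$, and it occurs $p+1$ times. Its weight, including this multiplicity, is at most $(p+1)(1-g)^p(\sqrt{r_2}+j^{10})$. The sum of these weights over $p$ is at most $CL_j$.

If $j\le(g/2)\log T$, one of the $j$ exponents $p,p_1,\dots,p_{j-1}$ is at least $g^{-1}\log T$. Its weight is at most $Cj^{10}$. Choose its position and sum over the other exponents. The total over these $j$ is bounded by (25). For larger $j$, the bounds $(CL_k/\sqrt T)^j$ add up to $O(T^{-2})$. Hence $\sum_{j\ge2}\operatorname{tr}(QU_j)=O_p(\epsilon_T)$.

It remains to evaluate $R^k$ and $U_1=\sum_{p<k}R^p(\hat R-R)R^{k-1-p}$. The quantity $kr_2(1-g)^{k-2}$ is smaller than any power of $1/T$, and $\sum_{p\ge0}QR^p=D$. So, for unit vectors $u,v\perp S_1$,
$$\begin{aligned}
S_1^\top\hat R_kS_1&=1+k(\lambda^\circ-1)+O_p(k\epsilon_T),& \operatorname{tr}(Q\hat R_k)&=O_p(\epsilon_T),\\
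u^\top\hat R_kS_1&=u^\top D\hat RS_1+O_p(\epsilon_T),& u^\top\hat R_kv&=O_p(\epsilon_T).
\end{aligned}\tag{26}$$
Therefore $\operatorname{tr}\hat R_k=1+k\Delta$, where $\Delta=\lambda^\circ-1+O_p(\epsilon_T)=O_p(T^{-1/2})$. The $k$th root is $1+\Delta+O_p(k/T)$, which proves the first assertion.

For the second assertion,
$$S_1^\top\check PS_1=1-\operatorname{tr}(Q\hat R_k)/\operatorname{tr}\hat R_k=1+O_p(\epsilon_T).$$
Dividing the second line of (26) by $1+O_p(k/\sqrt T)$ preserves it. Bilinearity completes the proof. ■

**Theorem 8:** There are constants $c,d_0>0$, depending only on $g$, with the following property. If $d_0\le d\le cT$, then for every estimator $\tilde\lambda$ based on $x_0,\dots,x_{T-1}$ there is a centered Gaussian law on $\mathbb R^{d+1}$, satisfying (3), for which
$$\Pr\Big(|\tilde\lambda-\lambda^\circ|\ge c\lambda_1\frac{\sqrt d}{T}\Big)\ge\frac13.$$

*Proof:* Put $\sigma^2=1-g$. For $b\in\mathbb R^d$ let $x=(\xi,\ \xi b+\sigma\gamma)$, where $\xi\sim N(0,1)$ and $\gamma\sim N(0,I_d)$ are independent. The correlation matrix is
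$$R_b=(1,b)(1,b)^\top+\operatorname{diag}(0,\sigma^2I_d).$$
It has $\lambda_1\ge1$ and $\lambda_2\le\sigma^2$, so (3) holds.

For small $b$, its principal eigenvector $S(b)$ is proportional to $(1,\varphi(|b|^2)b)$. Here $\varphi(s)$ is the analytic solution of $(1+s\varphi)(\varphi-1)=\sigma^2\varphi$ with $\varphi(0)=1/g$. So the first three derivatives of $S(b)$ are bounded near zero, independently of $d$.

For fixed data, the oracle is the function $F(b)=S(b)^\top\hat RS(b)$. If $\hat R$ were $R_0$, we would have $F(b)=1-|b|^2/g+O(|b|^4)$. Hence there is $\delta=\delta(g)\in(0,1)$ such that
$$\nabla^2F(b)\preceq-I\qquad\text{whenever }|b|\le\delta\text{ and }\|\hat R-R_0\|_{\rm op}\le\delta.\tag{27}$$

Give $b$ the prior $N(0,I_d/T)$. The posterior is $N(\bar b,\tau^2I_d)$, with $\tau^{-2}=T+\sigma^{-2}\sum_t\xi_t^2$. We have $E|\bar b|^2\le E|b|^2=d/T$. The standard Gaussian covariance bound gives $E(\|\hat R-R_b\|_{\rm op}\mid b)\le C\sqrt{d/T}$ for $|b|\le1$ and $d\le T$ (see [8, Theorem 2.1]). So, for small $c$ and large $d_0$, the event
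$$|\bar b|\le\delta/2,\qquad\|\hat R-R_0\|_{\rm op}\le\delta,\qquad c_1/T\le\tau^2\le1/T$$
has probability at least $0.9$, where $c_1=(1+2/\sigma^2)^{-1}$. This event depends only on the data. Fix data in it.

Under the posterior, $b=\bar b+\tau\rho\theta$, where $\theta$ is uniform on the unit sphere and $\rho$ is an independent $\chi_d$ variable. With probability at least $1/2$, $\theta^\top\nabla F(\bar b)\le0$. Fix such a $\theta$. For $\sqrt d/2\le\rho\le2\sqrt d$ and small $c$, the segment from $\bar b$ to $b$ lies in the ball of radius $\delta$. By (27),
$$\frac{d}{d\rho}F(\bar b+\tau\rho\theta)\le-\tau^2\rho\le-\frac{c_1\sqrt d}{2T}.$$
Within this range, the values of $\rho$ with $|F-\tilde\lambda|\le c_1\sqrt d/(40T)$ form an interval of length at most $0.1$. The density of $\rho$ is at most one, and $\rho$ lies in the range with probability at least $0.9$.

Thus, with joint probability at least $0.9\cdot0.5\cdot0.8>1/3$, we have both $|b|\le\delta$ and $|\tilde\lambda-\lambda^\circ|>c_1\sqrt d/(40T)$. Some fixed $b$ with $|b|\le\delta$ attains probability at least $1/3$. For this $b$, $\lambda_1\le3$. Decreasing $c$ completes the proof. ■

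The laws in Theorem 8 have $r_2\le d+1$. Theorems 7 and 8 therefore give the following characterization.

*Over the class of laws satisfying (3) and $r_2\le r(T)$, an efficient estimator of $\lambda_1$ exists if and only if $r(T)=o(T)$. If $\log^4T\le r(T)=o(T)$, the minimax distance to $\lambda^\circ$, in probability, has order $\lambda_1\sqrt{r(T)}/T$.*

## IV. Comparison with Existing Estimators

We compare the estimators analytically, for centered Gaussian data with $\lambda_1=1$.

For batch PCA, positive semidefiniteness of $\hat R$ gives
$$\lambda_{\max}(\hat R)\ge\frac{|\hat RS_1|^2}{S_1^\top\hat RS_1}=\lambda^\circ+\frac1T\sum_{i\ge2}\lambda_i\gamma_i^2.\tag{28}$$
Here the $\gamma_i$ are independent standard normal variables, as one sees by conditioning on the values $S_1^\top x_t$. The bias is thus at least $(r_1-1)/T$.

For the normalized output readout, let $w_t$ be produced by any rule from the earlier samples. Then
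$$E_t\big(y_t^2/|w_t|^2\big)\le1-g\sin^2\angle(w_t,S_1).\tag{29}$$
This bias always has the same sign, so time averaging does not remove it.

First take $\lambda_2=\dots=\lambda_n=1/2$ and $n\asymp T^{0.9}$. By (28), batch PCA overestimates $\lambda_1$ by at least order $T^{-0.1}$. In this model every direction estimator has mean squared sine of order at least $n/T$ for some $S_1$ [17]. Applying this to a randomly chosen iterate, (29) shows that the averaged output readout has worst-case bias of order at least $T^{-0.1}$ as well. The infinity norm rule with $\eta=T^{-0.95}$ satisfies (5), and Theorem 4 gives
$$\sqrt T(\hat\lambda-1)\to N(0,2)\quad\text{in distribution}.$$

Next take $n=T^2$ and $\lambda_2=\dots=\lambda_n=T^{-3/4}$. Then $r_1\asymp T^{5/4}$ and $r_2\asymp T^{1/2}$. By (28) the batch eigenvalue tends to infinity, and the condition $r_1=o(T)$ of [8] fails. Rule (2) with the Euclidean norm and $\eta=T^{-3/4}$ still satisfies (5). It estimates $\lambda_1$ and each $u^\top S_1$ efficiently.

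## V. Conclusion

The eigenvalue error left open in [2] can be reduced to the statistical limit without changing the learning rule. With a suitable constant learning rate and readout, one neuron is efficient under fourth moments, in dimensions where batch PCA is not. For unrestricted estimators, the exact threshold for the eigenvalue is $r_2=o(T)$.

The results concern the largest eigenvalue, independent samples, a fixed relative gap and a known horizon. The estimator of Theorem 7 identifies the statistical threshold, and we make no claim about its running time. We have not proved that the logarithm in (5) is necessary for one-pass estimation, although a corresponding logarithm is known for the OJA iteration from a random start [18].
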